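# The exponential cost of avoiding saddle points without branching: fixed- and high-dimensional analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ushiyama and Sato showed that a deterministic method without if–else switches can find first-order stationary points of nonconvex functions at the optimal rate. We show that the same requirement has an exponential cost for second-order stationary points. Consider lower-bounded functions on $\mathbb R^d$ with Lipschitz gradient and Hessian, and algorithms whose iterates depend continuously on the objective. In fixed dimension, the least number of iterates guaranteed to include an $\varepsilon$-second-order stationary point is $\Theta(\varepsilon^{-3d/2})$, and grid search attains it. In high dimension, it is $d^{\Theta(\varepsilon^{-3/2})}$, and exhaustive search over escape directions attains it. In every dimension, we determine its logarithm up to a factor $O(\log(1/\varepsilon))$. The lower bounds are unconditional and hold even if the objective is completely known. They imply that, in high dimension, a method with polynomially many iterates needs $\Omega(\varepsilon^{-3/2}\log d)$ branchings or random bits. This many branchings also suffice.

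## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^d} f(x),
$$
where $f(0)-\inf f\le R$, the gradient of $f$ is $L$-Lipschitz, and its Hessian is $M$-Lipschitz. We seek an *$\varepsilon$-second-order stationary point* (SOSP), that is, a point with
$$
\|\nabla f(x)\|\le\varepsilon,\qquad \nabla^2f(x)\succeq-\sqrt{M\varepsilon}\,I. \tag{1}
$$

Ushiyama and Sato [1] considered the first condition alone. They replaced the restarts of earlier accelerated methods by a differentiable rule for slowing down. The resulting method can be differentiated through. Among the first $O(\varepsilon^{-7/4})$ averaged iterates, one has gradient norm at most $\varepsilon$, and this rate is optimal [2]. For first-order stationarity, differentiability therefore comes at no cost.

Their comparison of methods [1, Table 1] records whether a method is differentiable, whether it is deterministic, and whether it finds an SOSP. No entry has all three properties, although any two can be had at polynomial cost (Table 1 below). We ask what it costs to have all three.

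The difficulty is that a method must choose a direction when it leaves a saddle point. A continuous method has to follow several directions near a tie. One might hope to keep the total small by merging these alternatives, or by gradually discarding the less promising ones. We prove that no such scheme exists.

To state this, let $\mathcal F$ be the set of $C^\infty$ functions satisfying the assumptions above, with the topology of locally uniform convergence of all derivatives. Define

> $K$ = the least number of subsets covering $\mathcal F$ such that, on each subset, an SOSP of $f$ can be chosen as a continuous function of $f$.

The subsets are arbitrary, and there is no restriction on computation or on access to $f$.

This number bounds the cost of algorithms as follows. Suppose that each run of an algorithm produces at most $T$ points and makes at most $B$ *binary decisions*. A decision is the outcome of a coin flip or of any test on $f$. Suppose that, once all outcomes are fixed, the points depend continuously on $f$. If every $f\in\mathcal F$ has at least one run containing an SOSP, then
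$$
2^B\,T\ge K, \tag{2}
$$
because each sequence of outcomes, together with the index of a point, supplies one subset.

We call an algorithm *branch-free* if $B=0$. This includes every deterministic method whose next point is a continuous function of the earlier points and of the derivatives, of any order, observed there. In particular, it includes [1, Algorithm 1]. As in [1], the method need not know which of its points is the good one.

### 1.1 Main contributions

Put
$$
n=\frac{R\sqrt M}{\varepsilon^{3/2}},
$$
which is the order of the iteration count of cubic regularization [3]. The following results hold for all $\varepsilon$ below a threshold that does not depend on $d$.

- **Fixed dimension.** We prove $(cn/d^4)^d\le K\le(113n)^d$ (Theorems 1 and 4). Hence $K=\Theta(\varepsilon^{-3d/2})$ for each fixed $d$.
- **High dimension.** For $d\ge C$ we prove
$$
(2+d/n)^{c\min(d,n)}\le K\le(2d+1)^{193n}
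$$
(Theorems 4 and 5). Hence $K\ge\exp(\Omega(\varepsilon^{-3/2}))$ for $d\ge n$, and $K=d^{\Theta(\varepsilon^{-3/2})}$ for $d\ge n^2$.
- **Algorithms and decisions.** Both upper bounds are attained by differentiable branch-free algorithms. For $d\ge n^2$, the number of decisions needed to reduce the number of points to a polynomial is $\Theta(n\log d)$ (Corollary 6).

### 1.2 Related work

**Second-order stationary points.** Cubic regularization [3] is deterministic, but its step can jump when its subproblem has several solutions. The perturbed gradient method of [4] is differentiable once its noise is fixed, and it visits an SOSP with high probability. Without noise, gradient descent can take exponential time to escape saddle points [5]. That result concerns one method, whereas ours concern all continuous deterministic methods. Deterministic methods limited to Hessian–vector products need $\Omega(d)$ queries to leave a saddle point [6, Proposition 9.2]. Exponential deterministic lower bounds are known for nonsmooth objectives [7, 8]. These query bounds work by hiding information about $f$, which our proofs do not do.

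*Table 1. Number of points produced, for fixed $R,L,M$.*

| Method | Points | Differentiable | Deterministic | SOSP |
|---|---|:-:|:-:|:-:|
| [1, Algorithm 1] | $O(\varepsilon^{-7/4})$ | ✓ | ✓ | |
| [3] | $O(\varepsilon^{-3/2})$ | | ✓ | ✓ |
| [4] | $\tilde O(\varepsilon^{-2})$ | ✓ (fixed noise) | | ✓ |
| Algorithm 1 | $O(\varepsilon^{-3/2})^d$ | ✓ | ✓ | ✓ |
| Algorithm 2 | $(2d+1)^{O(\varepsilon^{-3/2})}$ | ✓ | ✓ | ✓ |

**Continuous algorithms.** The closest result we know is due to Kontogiannis, Panageas and Pollatos [9]. They prove PLS-hardness of a constrained SOSP problem. From it they derive a conditional barrier to efficiently computable continuous update rules whose approximate fixed points are SOSPs. Our bounds need no constraints, no complexity assumption and no fixed-point form of the algorithm, and they count iterates. Finite lists of smooth algorithms also serve as a model of the inner player in minimax optimization [10].

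**Topological complexity.** The number $K$ is a version of the Schwarz genus [11]. Inequality (2) is the principle by which Smale [12] and Vassiliev [13] bounded the branching in polynomial root finding. We are not aware of earlier estimates of the genus for (1).

**Tools.** The only topological result we use is Kakutani's theorem [14]: *if $\Theta$ is a nonempty compact convex subset of a Euclidean space, and a set-valued map $\Phi$ from $\Theta$ to itself has a closed graph and nonempty convex values, then $\theta\in\Phi(\theta)$ for some $\theta$.* Section 4 borrows two ideas from quantum information theory. The seminorm $[N]$ there is a variant of the Lipschitz constant of an observable [15], and the growing subspaces in Section 8 follow Osborne and Winter [16]. We prove everything we need about both.

### 1.3 Notation, assumptions and organization

**Notation.** Norms are Euclidean norms and the induced operator norms, unless stated otherwise. The letters $c,C$ denote positive absolute constants whose values may change. In any dimension, let
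$$
\omega(x)=\sqrt{1+\|x\|^2}.
$$
Its derivatives of orders $1,2,3$ along unit vectors are bounded by $1,1,3$, respectively. A point $z$ is *$\delta$-critical* for $F$ if $\|\nabla F(z)\|\le\delta$ and $\nabla^2F(z)\succeq-\delta I$.

**Assumptions.** Replacing $f(x)$ by $\sqrt M\varepsilon^{-3/2}f(\sqrt{\varepsilon/M}\,x)$, we may take
$$
M=\varepsilon=1,\qquad R=n,\qquad L=\kappa,
$$
where $\kappa$ equals $L/\sqrt{M\varepsilon}$ in the original units. We assume throughout that
$$
n\ge C_0,\qquad \kappa\ge C_0n^{1/4} \tag{3}
$$
for a sufficiently large absolute constant $C_0$. Since $\kappa\propto\varepsilon^{-1/2}$ and $n^{1/4}\propto\varepsilon^{-3/8}$, this holds once $\varepsilon$ is small in terms of $R,L,M$.

**Organization.** Section 2 proves the lower bound in fixed dimension, and Section 3 gives the algorithms. Section 4 proves the high-dimensional lower bound by the same three steps as Section 2. Section 5 discusses what remains open. Three lemmas are proved in Sections 6–8.

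## 2 Fixed-dimensional analysis

**Theorem 1.** *For every $d\ge1$, we have $K\ge(cn/d^4)^d$.*

Both lower bounds use the following criterion, whose proof is in Section 6. It requires a necessary condition for criticality that is affine in a parameter of the objective.

**Lemma 2.** *Let $\Theta$ be a nonempty compact convex subset of a Euclidean space, and let $\theta\mapsto F_\theta\in C^\infty(\mathbb R^d)$ be continuous on $\Theta$. Let $Y\subset\mathbb R^d$, and let $w_z:\Theta\to\mathbb R$ be affine functions depending continuously on $z\in Y$. Suppose that there are $z_0\in\mathbb R^d$ and positive numbers $\eta,\delta,A_0,A_2,A_3$, with $\delta\le1\le A_3$, such that the following hold.*

*(a) For all $\theta$, we have $F_\theta(z_0)-\inf F_\theta\le A_0$, $\|D^2F_\theta\|\le A_2$ and $\|D^3F_\theta\|\le A_3$. Moreover, $A_0A_3^2\le n\delta^3$ and $A_2\le\kappa\delta$.*

*(b) If $z$ is $\delta$-critical for $F_\theta$, then $z\in Y$ and $w_z(\theta)\ge\eta$.*

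*(c) For any $z_1,\dots,z_k\in Y$, some $\theta\in\Theta$ satisfies $w_{z_j}(\theta)\le0$ for all $j$.*

*Then $K>k$.*

*Proof of Theorem 1.* We may assume $d\le n^{1/4}$, since otherwise the bound is trivial. Put $\delta=1/(8d)$.

**Step 1: Hard family.** Let $r>0$, and let $P$ be a maximal $8d$-separated subset of the ball of radius $r$ about the origin. Comparing volumes gives $|P|\ge(r/8d)^d$. Let $\Theta$ be the probability simplex on $P$, and define
$$
U_\theta(z)=\sum_{p\in P}\theta_p\,e^{-\omega(z-p)},\qquad F_\theta=-\log U_\theta .
$$
We have $\|D^qU_\theta\|\le CU_\theta$ for $q\le3$. Hence $\|D^2F_\theta\|$ and $\|D^3F_\theta\|$ are bounded by an absolute constant $A\ge1$. Also, $F_\theta\ge1$ and $F_\theta(0)\le r+1$.

Choose $r=n\delta^3/A^2$. By (3), $\kappa\delta\ge C_0/8\ge A$. Thus (a) holds with $z_0=0$, and $|P|\ge(cn/d^4)^d$.

**Step 2: Affine condition.** Let $Y=\mathbb R^d$ and
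$$
w_z(\theta)=\tfrac12U_\theta(z)-\Delta U_\theta(z),
$$
where $\Delta$ is the Laplacian. For $\|z\|\ge4d$,
$$
\frac{\Delta e^{-\omega}}{e^{-\omega}}(z)=\|\nabla\omega(z)\|^2-\Delta\omega(z)\ge1-\frac1{\omega(z)^2}-\frac d{\omega(z)}\ge\frac12. \tag{4}
$$
At a $\delta$-critical point $z$ of $F_\theta$, on the other hand,
$$
\frac{\Delta U_\theta}{U_\theta}=\|\nabla F_\theta\|^2-\Delta F_\theta\le\delta^2+d\delta\le\frac14 .
$$
Hence $w_z(\theta)\ge U_\theta(z)/4>0$. By (4), $z$ lies within distance $4d$ of $P$, so $U_\theta(z)\ge e^{-(2r+4d+1)}$. This proves (b) with $\eta=\frac14e^{-(2r+4d+1)}$.

**Step 3: Excluding a finite set.** Take $k=|P|-1$ points. Each is at distance less than $4d$ from at most one element of $P$. Therefore some $p\in P$ is at distance at least $4d$ from all of them. By (4), the vertex $\theta$ with $\theta_p=1$ satisfies (c). Lemma 2 gives $K\ge|P|$. ∎

## 3 Branch-free algorithms

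### 3.1 Smooth steps

We use the familiar combination of regularized Newton steps and negative-curvature steps (see, e.g., [17]), written so that no eigenvector has to be selected. Fix smooth functions $\varphi,\psi:\mathbb R\to\mathbb R$ with
$$
\varphi(\lambda)=\frac1{1+\lambda}\ \ (\lambda\ge-\tfrac12),\qquad
\psi(\lambda)=1\ \ (\lambda\le-\tfrac12),\qquad
\psi(\lambda)=0\ \ (\lambda\ge-\tfrac14).
$$
For $g=\nabla f(x)$, $H=\nabla^2f(x)$ and the standard basis $e_1,\dots,e_d$, define
$$
s(x)=-\varphi(H)g,\qquad u_i(x)=\frac{\psi(H)e_i}{\sqrt{\|\psi(H)e_i\|^2+1/d}} .
$$
These are smooth functions of $(g,H)$. The $2d+1$ *successors* of $x$ are
$$
x+\frac{s(x)}{\omega(s(x))},\qquad x\pm\tfrac12u_i(x)\quad(1\le i\le d).
$$

**Lemma 3.** *If $H\succeq-\frac12I$ and $\|s(x)\|\le\frac12$, then $x+s(x)$ is an SOSP. Otherwise, some successor $x'$ satisfies $f(x')\le f(x)-\frac1{192}$.*

*Proof.* Write $s=s(x)$. Since $M=1$, every $p$ satisfies
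$$
f(x+p)-f(x)\le\langle g,p\rangle+\tfrac12\langle Hp,p\rangle+\tfrac16\|p\|^3. \tag{5}
$$

Suppose first that $H\succeq-\frac12I$, so that $g=-(H+I)s$. If $\|s\|\le\frac12$, then $\|\nabla f(x+s)\|\le\|s\|+\frac12\|s\|^2<1$ and $\nabla^2f(x+s)\succeq-I$. If $\|s\|>\frac12$, let $p=s/\omega(s)$. Then $\frac15\le\|p\|^2\le1$ and
$$
\langle g,p\rangle=-\omega(s)\langle(H+I)p,p\rangle\le-\tfrac12\langle(H+I)p,p\rangle .
$$
The right-hand side of (5) is therefore at most $-\frac12\|p\|^2+\frac16\|p\|^3\le-\frac1{15}$.

Now suppose that $H$ has an eigenvalue below $-\frac12$. Then $\sum_i\|\psi(H)e_i\|^2\ge1$, so $\|u_i\|^2\ge\frac12$ for some $i$. Choose $p=\pm\frac12u_i$ with $\langle g,p\rangle\le0$. We have $\frac18\le\|p\|^2\le\frac14$. Since $p$ lies in the range of $\psi(H)$, also $\langle Hp,p\rangle\le-\frac14\|p\|^2$. The right-hand side of (5) is at most $-\|p\|^2/24\le-\frac1{192}$. ∎

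### 3.2 Algorithms

**Algorithm 1 (grid search).** Fix a $\frac17$-net of the ball of radius $8n$ about the origin with at most $(113n)^d$ points. Such a net exists by the volume bound. Output $x+s(x)$ for every $x$ in the net.

**Algorithm 2 (tree search).** Starting from the origin, generate all successors recursively to depth $\lfloor192n\rfloor$. Output $x+s(x)$ for every node $x$ of this tree.

Both algorithms are branch-free, and their outputs are smooth functions of the gradients and Hessians they evaluate.

**Theorem 4.** *For every $f\in\mathcal F$, the output of each algorithm includes an SOSP. Consequently,*
$$
K\le\min\{(113n)^d,\ (2d+1)^{193n}\}.
$$

*Proof.* For Algorithm 1, we penalize $f$ as in smooth variational principles [18]. Let $\gamma=\frac17$, and let $x^\star$ minimize the coercive function $f+\gamma\omega$. Comparison with the origin gives $\|x^\star\|\le7n+1\le8n$. The optimality conditions give $\|\nabla f(x^\star)\|\le\gamma$ and $\nabla^2f(x^\star)\succeq-\gamma I$.

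At a net point $x$ within distance $\gamma$ of $x^\star$, we have $H\succeq-\frac12I$ and $g=H(x-x^\star)+e$ with $\|e\|\le\gamma+\gamma^2/2$. Since $\|(H+I)^{-1}H\|\le1$ and $\|(H+I)^{-1}\|\le2$,
$$
\|s(x)\|\le3\gamma+\gamma^2<\tfrac12 .
$$
By Lemma 3, $x+s(x)$ is an SOSP.

If Algorithm 2 produced no SOSP, Lemma 3 would give $\lfloor192n\rfloor+1$ consecutive steps from the origin, each decreasing $f$ by at least $\frac1{192}$. This contradicts $f(0)-\inf f\le n$. The tree has at most $(2d+1)^{192n+1}$ nodes. ∎

## 4 High-dimensional analysis

Theorem 1 says nothing when $d>n^{1/4}$. The next theorem covers that range.

**Theorem 5.** *If $d\ge C$, then $K\ge(2+d/n)^{c\min(d,n)}$.*

**Corollary 6.** *We have*
$$
\log K=\Theta(d\log n)\quad\text{if } d\le n^{1/5},\qquad
\log K=\Theta(n\log d)\quad\text{if } d\ge n^2 .
$$
*In the remaining range, $c\min(d,n)\le\log K\le C\min(d,n)\log n$.*

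*For $d\ge n^2$, every algorithm as in (2) satisfies $B+\log_2T\ge cn\log d$, and there is a deterministic one with $B=O(n\log d)$ and $T=O(nd)$.*

*Proof.* All claims except the last follow from Theorems 1, 4 and 5 and from (2). For the last, run Algorithm 2 but keep only a successor of least value at each level. It can be identified with $\lceil\log_2(2d+1)\rceil$ tests, each comparing the least values in two halves of the remaining successors. Lemma 3 applies along this path as before. ∎

**Remark 1.** For randomized algorithms, (2) requires only a positive success probability on each $f$. Thus, for $d\ge n^2$, a continuous method with polynomially many iterates needs $\Omega(n\log d)$ random bits to have any chance of success on every objective.

*Proof of Theorem 5.* Let $c_0\le\frac18$ be a small absolute constant, to be fixed at the end. Let $m$ be the largest multiple of $20$ not exceeding $c_0\min(d,n)$, and let $b=\lfloor(d-1)/m\rfloor$. Then $m\ge\frac12c_0\min(d,n)$ and $b\ge d/(2m)\ge2+d/n$. It suffices to prove
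$$
K>b^{m/2}.
$$

We use variables $z=(t,x_1,\dots,x_m)\in\mathbb R\times(\mathbb R^b)^m$, and our functions ignore any remaining coordinates. The variable $t$ is a clock that visits the $m$ blocks cyclically. Each block is held near a sphere. The sphere of the block being visited is small, so rotating that block produces noticeable curvature. The other spheres are larger, which keeps the third derivative bounded independently of $m$.

**Step 1: Hard family.**

*Parameters.* Consider symmetric matrices on $\mathcal H=(\mathbb R^b)^{\otimes m}$. Let $E_lN$ be the average of $ONO^\top$ over all orthogonal transformations $O$ of the $l$-th factor. On a product $N_1\otimes\dots\otimes N_m$, the map $E_l$ replaces $N_l$ by $(\operatorname{tr}N_l/b)I$. The maps $E_l$ are commuting projections that preserve the trace and do not increase the operator norm. Set
$$
[N]=\max_l\|N-E_lN\|,\qquad \Theta=\{N=N^\top:\ \operatorname{tr}N=0,\ [N]\le1\}.
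$$
If $\operatorname{tr}N=0$, then $E_1\cdots E_mN=0$. For any ordering $l_1,\dots,l_m$ of the blocks, we thus have
$$
N=\sum_{j=1}^mE_{l_1}\cdots E_{l_{j-1}}(N-E_{l_j}N). \tag{6}
$$
In particular $\|N\|\le m[N]$, so the convex set $\Theta$ is compact.

*The clock.* Fix a smooth function $a\ge0$ with support in $[0,1]$ and integral $1$. Define
$$
a_l(t)=\sum_{i\in\mathbb Z}a(t-l-im),\qquad \mathcal A(t)=\sum_{l=1}^ma_l(t)(\mathrm{id}-E_l).
$$
At each time, at most one $a_l$ is nonzero, and the same is true of their derivatives. For $N\in\Theta$, let
$$
G(t)=\frac1m\int_t^\infty\exp\Big(-\int_t^s\mathcal A(\tau)\,d\tau\Big)N\,ds .
$$
The exponential is the product of the contractions $\beta_l\,\mathrm{id}+(1-\beta_l)E_l$, where $\beta_l=\exp(-\int_t^sa_l)\le e^{-\lfloor(s-t)/m\rfloor}$. Applying $\mathrm{id}-E_l$ to the $l$-th of these gives $\beta_l(\mathrm{id}-E_l)$. Hence the integrand is traceless and has seminorm at most $e^{-\lfloor(s-t)/m\rfloor}$. The integral therefore converges, and
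$$
\operatorname{tr}G(t)=0,\qquad [G(t)]\le2,\qquad \mathcal A(t)G(t)-G'(t)=\frac Nm . \tag{7}
$$

*The radii.* Let
$$
s_l(t)=1+\operatorname{dist}(t,\,l+m\mathbb Z),\qquad r_l(t)=4\,\omega\Big(m\sin\frac{\pi(t-l)}m\Big)^{2/5}\ge4 .
$$
The function $p(t)=m\sin(\pi(t-l)/m)$ satisfies $cs_l\le\omega(p)\le Cs_l$ and $|p^{(q)}|\le\pi^qm^{1-q}\le Cs_l^{1-q}$ for $1\le q\le3$. By the chain rule,
$$
r_l\ge cs_l^{2/5},\qquad |r_l^{(q)}|\le Cs_l^{2/5-q}\quad(0\le q\le3). \tag{8}
$$
For each $t$, the $j$-th smallest of the numbers $s_l(t)$ is at least $j/2$. In particular,
$$
\sum_ls_l^{-6/5}\le C. \tag{9}
$$

*The objective.* Fix a smooth function $\vartheta$ that equals $0$ on $[0,\frac14]$ and $\frac\pi2$ on $[\frac12,\infty)$. For $u\in\mathbb R^b$, define the $b\times2$ matrix
$$
\Gamma(u)=\Big(\sin\vartheta(\|u\|)\,\frac u{\|u\|},\ \ \cos\vartheta(\|u\|)\,e_1\Big),
$$
with $\Gamma(0)=(0,e_1)$. It is smooth in $u$ and has Frobenius norm $1$. Let
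$$
\rho_l=\Gamma(x_l/r_l(t))\,\Gamma(x_l/r_l(t))^\top,\qquad \rho=\rho_1\otimes\dots\otimes\rho_m .
$$
Each $\rho_l$ is positive semidefinite with trace $1$. With $y_l=\omega(x_l)-r_l(t)$, define
$$
Q(z)=\operatorname{tr}(G(t)\rho),\qquad V(z)=\sum_{l=1}^m\omega(y_l).
$$
The following estimates are proved in Section 7.

**Lemma 7.** *For all $N\in\Theta$, we have $\|D^2Q\|\le Cm^{1/5}$, $\|D^3Q\|\le C$ and $\|D^2V\|,\|D^3V\|\le C$. The gradient and Hessian of $Q$ with respect to any single block $x_l$ have norm at most an absolute constant $C_1$.*

Set
$$
F_N=Q+(2C_1+4)V .
$$
We have $|Q|\le\|G(t)\|\le2m$. Also $V\ge m$, with equality at any point $z_0$ where all $y_l$ vanish. The bounds on $F_N$ in Lemma 2(a) thus hold with
$$
A_0=4m,\qquad A_2=Cm^{1/5},\qquad A_3=C. \tag{10}
$$

**Step 2: Affine condition.** Let $z$ be $\delta$-critical for $F_N$, where $\delta\le1$. We first show that $z$ belongs to the open set
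$$
Y=\{z:\ |y_l|<1\text{ for all }l\}.
$$
If $\|x_l\|<1$, then $y_l\le-1$. The second derivative of $V$ along a unit vector of block $l$ orthogonal to $x_l$ is then $\omega'(y_l)/\omega(x_l)\le-\frac12$. If $\|x_l\|\ge1$ and $|y_l|\ge1$, then $\|\nabla_{x_l}V\|=|\omega'(y_l)|\,\|x_l\|/\omega(x_l)\ge\frac12$. By Lemma 7 and the weight given to $V$, both cases contradict $\delta$-criticality. Hence $z\in Y$.

On $Y$ we have $r_l/2<\|x_l\|<r_l+1$. Writing $u_l=x_l/\|x_l\|$ and $\xi=u_1\otimes\dots\otimes u_m$, we obtain
$$
\rho_l=u_lu_l^\top,\qquad Q=\langle\xi,G(t)\xi\rangle\qquad\text{on }Y .
$$
Every smooth curve $\gamma$ with $\gamma(0)=z$ satisfies, at $0$,
$$
(F_N\circ\gamma)'\ge-\delta\|\gamma'\|,\qquad (F_N\circ\gamma)''\ge-\delta(\|\gamma'\|^2+\|\gamma''\|). \tag{11}
$$
We apply this to two kinds of curves along which $V$ is constant.

First, advance $t$ at unit speed while keeping every $u_l$ and $y_l$ fixed. Block $l$ moves at speed $|r_l'|\,\omega(x_l)/\|x_l\|\le Cs_l^{-3/5}$. By (9), the whole curve has speed at most $C$. Hence
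$$
\langle\xi,G'(t)\xi\rangle\ge-C\delta. \tag{12}
$$

Second, suppose that $a_l(t)\ne0$. Then $s_l\le2$, so $\|x_l\|\le C$. For a unit vector $e\perp u_l$, move block $l$ along $\|x_l\|(u_l\cos\tau+e\sin\tau)$ and keep the other variables fixed. The second derivative of $\rho_l$ at $\tau=0$ is $2(ee^\top-u_lu_l^\top)$. Summed over an orthonormal basis of $u_l^\perp$, this equals $2b(I/b-u_lu_l^\top)$. Replacing $\rho_l$ by $I/b$ in $Q$ has the same effect as replacing $G$ by $E_lG$. Summing (11) over the basis therefore gives
$$
2b\,\langle\xi,(E_lG-G)\xi\rangle\ge-C\delta(b-1).
$$
It follows that
$$
\langle\xi,(\mathcal A(t)G(t))\xi\rangle\le C\delta, \tag{13}
$$
which is also true when all $a_l(t)$ vanish.

Combining (7), (12) and (13), we find $\langle\xi,N\xi\rangle/m\le C_2\delta$ for an absolute constant $C_2\ge1$. Fix $\delta=1/(80C_2)$. Then condition (b) holds with
$$
w_z(N)=\frac1{40}-\frac{\langle\xi,N\xi\rangle}m,\qquad \eta=\frac1{80}.
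$$

**Step 3: Excluding a finite set.** Condition (c) follows from the next lemma, which is proved in Section 8.

**Lemma 8.** *For any $k\le b^{m/2}$ unit vectors $\xi_1,\dots,\xi_k\in\mathcal H$, there is $N\in\Theta$ with $\langle\xi_i,N\xi_i\rangle\ge m/40$ for all $i$.*

None of the constants in (10), nor $\delta$, depends on $c_0$. Since $m\le c_0n$, we have $A_0A_3^2\le n\delta^3$ when $c_0$ is small enough. By (3), $A_2\le\kappa\delta$. Lemma 2 now gives $K>b^{m/2}$. ∎

**Remark 2.** The exponent $2/5$ in the radii meets two requirements. It is less than $1/2$, so the clock can advance at bounded cost in (12). It is greater than $1/3$, so the third derivatives in Lemma 7 are summable.

## 5 Discussion

**The notion of continuity.** The lower bounds use continuity only along two finite-dimensional families of objectives. One is analytic in its parameter, and the other is affine. They therefore apply to methods that can be differentiated with respect to hyperparameters of the objective. Continuity in the initial point alone would not give such bounds, since a method could discard that point and run cubic regularization from the origin. Methods assembled from continuous operations on oracle answers are continuous in both senses.

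**Intermediate dimensions.** For $n^{1/5}<d<n^2$, we determine $\log K$ only up to a factor $O(\log n)$. At $d=n$, for example, the bounds are $e^{cn}\le K\le n^{Cn}$. We do not know which is closer to the truth.

**Random bits.** Corollary 6 shows that $O(n\log d)$ adaptive tests suffice. We have not shown that the same number of coin flips gives a continuous method that succeeds with high probability.

## 6 Proof of Lemma 2

Let $\sigma=\delta/A_3\le1$ and
$$
f_\theta(x)=\frac{F_\theta(z_0+\sigma x)}{\delta\sigma^2}.
$$
By (a), $f_\theta\in\mathcal F$. Since $\nabla f_\theta=\nabla F_\theta/(\delta\sigma)$ and $\nabla^2f_\theta=\nabla^2F_\theta/\delta$, every SOSP $x$ of $f_\theta$ gives a $\delta$-critical point $z_0+\sigma x$ of $F_\theta$.

Suppose that $K\le k$. Then $\Theta=X_1\cup\dots\cup X_k$, and there are continuous maps $z_j:X_j\to\mathbb R^d$ such that $z_j(\theta)$ is $\delta$-critical for $F_\theta$. By (b), the affine function $W_{j,\theta}=w_{z_j(\theta)}$ is defined, depends continuously on $\theta\in X_j$, and satisfies $W_{j,\theta}(\theta)\ge\eta$.

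For each $j$ and each $\theta\in X_j$, choose a radius $\varrho>0$ with the following two properties:

- $W_{j,\theta}>\eta/2$ at all points of $\Theta$ within distance $\varrho$ of $\theta$;
- $\sup_\Theta|W_{j,\theta'}-W_{j,\theta}|\le\eta/2$ for all $\theta'\in X_j$ within distance $2\varrho$ of $\theta$.

Give the open ball of radius $\varrho$ about $\theta$ the label $j$ and the function $W_{j,\theta}$. Finitely many of these balls cover $\Theta$. Denote them by $B_i$ and their functions by $W_i$. If two balls with the same label intersect, their centers are within twice the larger radius, so their functions differ by at most $\eta/2$ on $\Theta$.

Define
$$
\Phi(\theta)=\{\theta'\in\Theta:\ W_i(\theta')\le\eta/2\ \text{ for all $i$ with }\theta\in B_i\}.
$$
This set is convex. To see that it is nonempty, select one ball containing $\theta$ for each label that occurs at $\theta$. At most $k$ functions are selected, so by (c) they are all nonpositive at some $\theta'$. The functions of the other balls containing $\theta$ are then at most $\eta/2$ at $\theta'$.

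The complement of the graph of $\Phi$ in $\Theta\times\Theta$ is the union of the relatively open sets $(B_i\cap\Theta)\times\{W_i>\eta/2\}$. Hence the graph is closed, and Kakutani's theorem gives $\theta\in\Phi(\theta)$. For a ball $B_i$ containing $\theta$, we obtain both $W_i(\theta)\le\eta/2$ and $W_i(\theta)>\eta/2$, a contradiction. ∎

## 7 Proof of Lemma 7

We first show that the speeds of the factors in a tensor product add in squares, also for higher derivatives.

**Lemma 9.** *Let $\Gamma_l(\tau)$ be finitely many smooth curves of unit vectors in real Euclidean spaces. Suppose that $\|\Gamma_l^{(q)}(0)\|\le\alpha_l^q$ for $1\le q\le3$, where $\alpha_l>0$. Then $\Psi=\bigotimes_l\Gamma_l$ satisfies*
$$
\|\Psi^{(q)}(0)\|\le q!\,e^2\Big(\sum_l\alpha_l^2\Big)^{q/2}\qquad(1\le q\le3).
$$

*Proof.* Let $p_l$ be the cubic Taylor polynomial of $\Gamma_l$ at $0$. Take $\zeta\in\mathbb C$ with $|\zeta|=(\sum_l\alpha_l^2)^{-1/2}$, and put $\beta_l=\alpha_l|\zeta|\le1$. The real vectors $\Gamma_l(0)$ and $\Gamma_l'(0)$ are orthogonal, so
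$$
\|p_l(\zeta)\|\le\sqrt{1+\beta_l^2}+\tfrac12\beta_l^2+\tfrac16\beta_l^3\le1+2\beta_l^2 .
$$
Thus $\|\bigotimes_lp_l(\zeta)\|\le e^2$. This polynomial agrees with $\Psi$ to third order at $0$, and Cauchy's estimate gives the claim. ∎

*Proof of Lemma 7.* By polarization, it suffices to bound derivatives at $\tau=0$ along a line $z+\tau v$, where $v=(v_0,v_1,\dots,v_m)$ is a unit vector. All $s_l$ and $r_l$ below are evaluated at the base point.

**The function $V$.** By (8),
$$
|y_l'|\le\|v_l\|+Cs_l^{-3/5},\qquad |y_l''|+|y_l'''|\le C(\|v_l\|^2+s_l^{-8/5}).
$$
The second and third derivatives of $\omega(y_l)$ are therefore at most $C(\|v_l\|^2+s_l^{-6/5})$ in absolute value. By (9), their sums over $l$ are bounded.

**The factors.** Give the $b\times2$ matrices the Frobenius norm. The map $\Gamma$ is constant for $\|u\|\le\frac14$ and homogeneous of degree zero for $\|u\|\ge\frac12$. The $q$-th derivatives of $\|u\|$ and $u/\|u\|$ are bounded by $C\|u\|^{1-q}$ and $C\|u\|^{-q}$, independently of $b$. Hence $\|D^q\Gamma(u)\|\le C(1+\|u\|)^{-q}$ for $q\le3$.

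Let
$$
u(\tau)=\frac{x_l+\tau v_l}{r_l(t+\tau v_0)},\qquad \alpha_l=\frac{\|v_l\|}{r_l}+\frac1{s_l}.
$$
By (8), for $1\le q\le3$,
$$
\|u^{(q)}\|\le C\Big(\frac{\|u\|}{s_l^q}+\frac{\|v_l\|}{r_ls_l^{q-1}}\Big)\le C(1+\|u\|)\alpha_l^q .
$$
The chain rule shows that $\Gamma_l(\tau)=\Gamma(u(\tau))$ satisfies $\|\Gamma_l^{(q)}(0)\|\le(C\alpha_l)^q$.

Order the blocks so that $s_{l_1}\le\dots\le s_{l_m}$. Since $s_{l_j}\ge j/2$, (8) gives
$$
\sum_{i\ge j}\alpha_{l_i}^2\le C(j^{-4/5}+j^{-1})\le Cj^{-4/5}.
$$
Let $S$ be a fixed matrix that is the tensor product of the identity on the factors $l_1,\dots,l_{j-1}$ with a matrix $\tilde S$ on the others. Then $\operatorname{tr}(S\rho)=\operatorname{tr}(\Psi^\top\tilde S\Psi)$, where $\Psi=\bigotimes_{i\ge j}\Gamma_{l_i}$. Lemma 9 and the Leibniz rule give
$$
\Big|\frac{d^q}{d\tau^q}\operatorname{tr}(S\rho)\Big|\le C\|S\|\,j^{-2q/5}\qquad(0\le q\le3). \tag{14}
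$$
For $j=1$, this applies to every $S$.

**The function $Q$.** For $q\le2$ and any matrix $S$, we have $\|\mathcal A^{(q)}(t)S\|\le C[S]\le2C\|S\|$. By (7),
$$
G'=\mathcal AG-N/m,\qquad G''=\mathcal A'G+\mathcal AG',\qquad G'''=\mathcal A''G+2\mathcal A'G'+\mathcal AG'' .
$$
Since $[G]\le2$ and $\|N\|\le m$, these three matrices have norm at most $C$.

Expand the $q$-th derivative of $Q=\operatorname{tr}(G\rho)$ by the Leibniz rule. Every term in which $G$ is differentiated is bounded by $C$, by (14) with $j=1$. In the remaining term, $G=G(t)$ is a fixed matrix. Decompose it by (6), using the ordering above. The $j$-th summand has norm at most $2$ and has the form required in (14). This term is therefore at most
$$
C\sum_{j=1}^mj^{-2q/5},
$$
which is $O(m^{1/5})$ for $q=2$ and $O(1)$ for $q=3$.

Finally, $\operatorname{tr}((E_lG)\rho)$ does not depend on $x_l$. The derivatives of $Q$ in block $l$ are thus those of $\operatorname{tr}((G-E_lG)\rho)$. They are bounded by (14) with $j=1$, because $\|G-E_lG\|\le2$. ∎

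## 8 Proof of Lemma 8

Let $J=m/20$ and $W_0=\operatorname{span}\{\xi_1,\dots,\xi_k\}$. Given a subspace $W_j$, let $W_j^l$ be the span of all vectors $Sw$, where $w\in W_j$ and $S$ acts only on the $l$-th factor. Set $W_{j+1}=\sum_lW_j^l$. Then
$$
W_j\subset W_j^l\subset W_{j+1}. \tag{15}
$$
The space $W_J$ is spanned by vectors $S\xi_i$ with $S$ acting on a set of $J$ factors. Since $\binom mJ\le(20e)^J\le2^{6J}\le b^{6J}$,
$$
\dim W_J\le k\binom mJb^{2J}\le b^{m/2+8J}=b^{9m/10}\le\tfrac12b^m. \tag{16}
$$

Write $\Pi(W)$ for the orthogonal projection onto $W$, and define
$$
P=\sum_{j=0}^{J-1}\Pi(W_j),\qquad P_l=\sum_{j=0}^{J-1}\Pi(W_j^l).
$$
By (15) and telescoping,
$$
0\preceq P_l-P\preceq\Pi(W_J)-\Pi(W_0)\preceq I .
$$
Each $W_j^l$ is invariant under the orthogonal transformations of the $l$-th factor, so $E_lP_l=P_l$. Hence
$$
P-E_lP=E_l(P_l-P)-(P_l-P)
$$
is a difference of two matrices lying between $0$ and $I$. This shows $[P]\le1$, and so
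$$
N=P-b^{-m}(\operatorname{tr}P)\,I
$$
belongs to $\Theta$.

We have $P\xi_i=J\xi_i$ for every $i$, and (16) gives $b^{-m}\operatorname{tr}P\le J/2$. Therefore $\langle\xi_i,N\xi_i\rangle\ge J/2=m/40$. ∎
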